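# REFORMULATIONS WITHOUT SPURIOUS LOCAL MINIMIZERS FOR MATHEMATICAL PROGRAMS WITH VANISHING AND OTHER SEMIALGEBRAIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degenerate optimization problems such as *mathematical programs with vanishing constraints* (MPVCs) are often rewritten with additional variables so that a constraint qualification holds. We determine when this is possible without creating new local minimizers for any smooth objective. A connected, locally closed semialgebraic set has a semialgebraic reformulation of this kind satisfying MFCQ (or MPEC-MFCQ) if and only if every link in a triangulation of the set is connected or has at most two points. In that case there is even an unconstrained reformulation of any prescribed finite smoothness. We also characterize the connected finite unions of convex polyhedra that can locally be parametrized in this way by polynomials, and we construct a global polynomial parametrization for the matrices of bounded rank. A semialgebraic MPVC satisfying MPVC-MFCQ fails the criterion as soon as a biactive constraint really vanishes at nearby feasible points. Nevertheless, every MPVC has an infinitely oscillating reformulation with the same local minimizers which satisfies LICQ wherever the MPVC satisfies MPVC-LICQ.

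**Key Words:** Vanishing constraints, Constraint qualifications, Lifting, Spurious local minimizers, Open maps, Semialgebraic sets, Low-rank optimization

**Mathematics Subject Classification:** 90C30, 90C33, 90C26, 14P10

## 1 Introduction

Our starting point is the program

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g(x)\le 0,\quad h(x)=0,\\ & H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0\qquad (i=1,\dots,l),\end{array}\tag{1}$$

where $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $f,G_i,H_i:\mathbb R^n\to\mathbb R$ are of class $C^1$. Achtziger and Kanzow [1] introduced it as a model for topology optimization and named it a *mathematical program with vanishing constraints* (MPVC). It typically violates the linear independence and Mangasarian–Fromovitz constraint qualifications (LICQ and MFCQ).

One remedy is to add variables and pass to a better understood problem. This may be a mathematical program with equilibrium constraints (MPEC), as in [1], or a lifted nonlinear program, as in [11]. Hoheisel and Kanzow [10] point to the drawbacks of the reformulation from [1] and develop tailored constraint qualifications for (1) instead. The same choice was made recently for blocks of vanishing constraints [13]. This leaves a basic question open. Is the degeneracy of (1) a feature of the known formulations, or of the feasible set itself?

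The least one should ask of a reformulation is that it create no new local minimizers, whatever the objective. We call such a reformulation *faithful*. For MPECs, Stein [16] found a faithful one that restores the standard constraint qualifications under their MPEC-tailored versions. Benko and Mehlitz [2] study the artificial minimizers caused by auxiliary variables in general. Levin, Kileel and Boumal [12] prove that a given smooth parametrization is faithful exactly if it is an open map. They show that the usual parametrizations of the matrices of bounded rank, including $(L,R)\mapsto LR^T$, are not open. They also ask whether this set has an open parametrization, and which general obstructions exist.

Related work in geometry does not settle these questions. The open maps on manifolds constructed by Wilson [18] and Walsh [17] are merely continuous. The descriptions of Nash and polynomial images by Fernando [6] and by Fernando and Ueno [7] do not require openness.

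The aim of this paper is to decide which feasible sets have a faithful reformulation at all. We prove the following.

* A connected, locally closed semialgebraic set has a faithful semialgebraic reformulation satisfying MFCQ or MPEC-MFCQ if and only if it satisfies a finite combinatorial *link condition*. It then has a faithful unconstrained reformulation of class $C^k$ for every finite $k$ (Theorem 3.5).
* A connected finite union of convex polyhedra has faithful polynomial parametrizations near all its points if and only if it satisfies the link condition and has the dimension of its affine hull (Theorem 4.2).
* The matrices of bounded rank have a global faithful polynomial parametrization (Theorem 4.3). This answers the question from [12].
* Consider an MPVC with semialgebraic or analytic data at a point satisfying MPVC-MFCQ. It has a faithful regular reformulation with data of the same kind only if it is locally an ordinary nonlinear program (Theorem 5.1). If infinite oscillation is allowed, the obstruction disappears, for MPVCs under MPVC-LICQ and locally for all locally closed semialgebraic sets (Theorems 5.2 and 5.3).

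These results concern local minimizers. We make no claim that stationary points are preserved, and we do not try to keep the number of variables small.

Section 2 collects definitions and tools. Section 3 contains the main theorem, Section 4 treats polynomial parametrizations, and Section 5 returns to MPVCs. Section 6 has some final remarks.

Notation: $\|\cdot\|$ is the Euclidean norm, and $B_r$ and $\bar B_r$ are the open and closed balls of radius $r$ about the origin. Subsets of $\mathbb R^n$ carry the relative topology. An *open map* is a continuous map that sends open sets to open sets. We write $\mathcal T_X(x)$ for the tangent cone of $X$ at $x$ and $\operatorname{aff}X$ for the affine hull. A *Nash map* is a map that is both analytic and semialgebraic.

## 2 Preliminaries

The word *definable* refers to a fixed o-minimal structure on the real field. The reader may replace it by *semialgebraic*. The extra generality covers analytic data, because the restrictions of analytic functions to compact balls are definable in one such structure. We use the standard facts on dimension, stratification, generic smoothness and triangulation from [3, 4, 5].

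**Definition 2.1** *Let $X\subseteq\mathbb R^n$.*

*(a) A* reformulation *of $X$ is a continuous surjection $\pi:Y\to X$ from a locally closed set $Y\subseteq\mathbb R^N$. It is* faithful *if, for all $f\in C^\infty(\mathbb R^n)$ and $y\in Y$, the point $y$ is a local minimizer of $f\circ\pi$ on $Y$ exactly when $\pi(y)$ is a local minimizer of $f$ on $X$.*

*(b) It is* regular *if*
$$Y=\{y\in\Omega\mid \tilde g(y)\le0,\ \tilde h(y)=0,\ \tilde G(y)\ge0,\ \tilde H(y)\ge0,\ \tilde G(y)^T\tilde H(y)=0\}$$
*with $\Omega$ open and $C^1$ data, and MPEC-MFCQ holds at every point of $Y$. A regular reformulation is* definable *if $\pi$, $\Omega$ and these data are definable.*

*(c) A* local lift *of $X$ at $x$ is an open map $\phi:U\to X$, with $U$ open in some $\mathbb R^N$, such that $x\in\phi(U)$. A* global lift *is an open surjection $\phi:\mathbb R^N\to X$.*

Here MPEC-MFCQ at $y$ means MFCQ for the system consisting of $\tilde g\le 0$, $\tilde h=0$ and those equations $\tilde G_i=0$, $\tilde H_i=0$ that hold at $y$, see [15]. Any group of constraints may be absent, so nonlinear programs satisfying MFCQ are included.

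The next observation is due to [12] in the setting of manifolds.

**Lemma 2.2** *A reformulation is faithful if and only if it is an open map.*

**Proof.** By continuity, every preimage of a local minimizer is a local minimizer. If $\pi$ is open and $y$ minimizes $f\circ\pi$ on a neighbourhood $W$, then $\pi(y)$ minimizes $f$ on the neighbourhood $\pi(W)$.

If $\pi$ is not open, some $y$ has a compact neighbourhood $W$ such that $\pi(W)$ is not a neighbourhood of $\pi(y)$. Take a $C^\infty$ function $f\le0$ with zero set $\pi(W)$. Then $y$ is a local minimizer and $\pi(y)$ is not. $\square$

Thus a global lift turns minimization over $X$ into an unconstrained problem with the same local minimizers. Lifts can also be pulled back. If $\phi:U\to D$ is an open surjection and $F$ is continuous, then the projection

$$\{(x,w)\mid F(x)=\phi(w)\}\to F^{-1}(D),\qquad (x,w)\mapsto x,\tag{2}$$

is an open surjection. One lift of $D$ therefore serves all programs with constraints $F(x)\in D$.

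The following lemma combines the lifting of [16] with the local description of feasible sets under MFCQ from [9].

**Lemma 2.3** *If $X$ has a faithful, regular, definable reformulation, then it has a definable local lift at every point.*

**Proof.** By Lemma 2.2 it suffices to find local lifts of $Y$. Replace each complementarity pair by
$$\tilde G_i(y)=\max(z_i,0)^2,\qquad \tilde H_i(y)=\min(z_i,0)^2.$$
The new feasible set is definably homeomorphic to $Y$. If $z_i\ne0$, one of these equations merely determines $z_i$. If $z_i=0$, both have zero derivative in $z_i$. Hence the new system satisfies MFCQ.

On the manifold defined by its equations, choose definable local $C^1$ coordinates $(v,t)$ in which all active inequality constraints have negative $t$-derivative. If there are none, this chart is a local lift. Otherwise the feasible set is locally $\{t\ge\theta(v)\}$ with $\theta$ continuous and definable, and $(v,s)\mapsto(v,\theta(v)+s^2)$ is a local lift. $\square$

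Every locally closed definable set $X$ has a *triangulation*. By this we mean a definable homeomorphism between $X$ and $|K|\setminus|K_0|$, where $K$ is a finite simplicial complex and $K_0$ is a subcomplex. It is obtained by triangulating the closure of a bounded copy of $X$. We identify the two sets and call the members of $K\setminus K_0$ the simplices of $X$. Triangulations of semialgebraic sets are taken to be semialgebraic.

The *link* $L_\sigma$ of a simplex $\sigma$ of $X$ consists of the simplices $\tau$ that are disjoint from $\sigma$ and span a simplex $\sigma*\tau\in K$ with it. We realize $L_\sigma$ with its vertices at distinct coordinate unit vectors and put
$$\operatorname{cone}(L_\sigma):=\{0\}\cup\{ty\mid t>0,\ y\in L_\sigma\}.$$
The *open star* $\operatorname{st}(\sigma)$ is the union of the relative interiors of all simplices containing $\sigma$. It is open in $X$, and barycentric coordinates give a definable homeomorphism

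$$\operatorname{st}(\sigma)\cong\mathbb R^{\dim\sigma}\times\operatorname{cone}(L_\sigma).\tag{3}$$

**Definition 2.4** *A triangulation of $X$ satisfies the* link condition *if the link of every simplex of $X$ is connected or consists of at most two points.*

In topological language, $X$ is then a normal pseudomanifold, possibly with boundary, cf. [8]. We need a standard property of such spaces.

**Lemma 2.5** *Let the link condition hold and let $\sigma$ be a simplex of $X$. Then any two maximal simplices containing $\sigma$ are joined by a chain of such simplices in which consecutive members share a facet. In particular, the local dimension of $X$ is locally constant.*

**Proof.** We use downward induction on $\dim\sigma$. The claim is clear if $L_\sigma$ has at most two points. Otherwise $L_\sigma$ is connected, and the claim holds for $\sigma*v$ for every vertex $v$ of $L_\sigma$. For each edge $vv'$ of $L_\sigma$, some maximal simplex contains both $\sigma*v$ and $\sigma*v'$. The chains can therefore be concatenated. Consequently, all maximal simplices meeting $\operatorname{st}(\sigma)$ have the same dimension. $\square$

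**Example 2.6** Vanishing, switching, complementarity and or-constraints are described by the plane sets
$$\begin{aligned}D_{\rm van}&=\{(a,b)\mid b\ge0,\ ab\le0\},& D_{\rm sw}&=\{(a,b)\mid ab=0\},\\ D_{\rm comp}&=\{(a,b)\mid a,b\ge0,\ ab=0\},& D_{\rm or}&=\{(a,b)\mid\min(a,b)\le0\}.\end{aligned}$$
The links of the origin are, respectively, an arc together with an isolated point, four points, two points, and an arc. The link condition fails for the first two sets and holds for the last two. $\Diamond$

We finally quote two results, in the special cases that we need.

**Theorem 2.7**

*(a) (Fernando [6].) Every nonempty, connected, open semialgebraic set $U\subseteq\mathbb R^N$ is the image of a Nash map $\mathbb R^N\to\mathbb R^N$.*

*(b) (Pawłucki [14].) Let $E\subseteq\mathbb R^N$ be compact and semialgebraic, let $F:E\to\mathbb R^n$ be continuous and semialgebraic, and let $k\geq 1$ be an integer. Then there are a finite simplicial complex $T$ in $\mathbb R^N$ and a semialgebraic homeomorphism $\eta:|T|\to E$ such that $\eta$ and $F\circ\eta$ extend to $C^k$ maps on a neighbourhood of $|T|$.*

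## 3 Faithful Reformulations and the Link Condition

We first show that the link condition is necessary.

**Lemma 3.1** *Let $\sigma$ be a simplex in a triangulation of a locally closed definable set $X$. If $X$ has a definable local lift at a point in the relative interior of $\sigma$, then $L_\sigma$ is connected or has at most two points.*

**Proof.** Suppose that $L:=L_\sigma$ is nonempty and disconnected. Restrict the lift to the preimage of $\operatorname{st}(\sigma)$ and project onto the second factor in (3). This gives a definable open map $\phi:U\to\operatorname{cone}(L)$, with $U\subseteq\mathbb R^N$ open, for which $Z:=\phi^{-1}(0)$ is nonempty. Since $\{0\}$ is not open in the cone, $Z$ has empty interior. Put $\lambda:=\phi/\|\phi\|_1:U\setminus Z\to L$. Openness of $\phi$ implies

$$\lambda(W\setminus Z)=L\quad\text{for every open } W\subseteq U\text{ that meets }Z.\tag{4}$$

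Near one of its points, $Z$ is a $C^1$ submanifold. After shrinking $U$ and changing coordinates definably, we may assume that $U=(-1,1)^N$ and that $Z$ is its intersection with a coordinate subspace. If $Z$ had codimension at least two, $U\setminus Z$ would be connected, contradicting (4). Thus $Z=\{t=0\}$ in coordinates $(s,t)\in\mathbb R^{N-1}\times\mathbb R$.

Let $\Lambda_\pm(s)$ be the set of accumulation points of $\lambda(s',t)$ as $(s',t)\to(s,0)$ with $\pm t>0$. Each of these sets is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected.

The points $(s,0,y)$ with $y\in\Lambda_+(s)\cup\Lambda_-(s)$ lie in the closure of the graph of $\lambda$ but not in the graph. They therefore form a definable set of dimension at most $N-1$. Hence there is an $s$ for which $\Lambda_+(s)$ and $\Lambda_-(s)$ are both finite, and thus singletons. By (4), $L=\Lambda_+(s)\cup\Lambda_-(s)$, so $L$ has two points. $\square$

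For the converse we need three constructions. The first removes the restriction to an open domain.

**Lemma 3.2** *Every nonempty, connected, open semialgebraic set $U\subseteq\mathbb R^N$ has a global lift that is a Nash map.*

**Proof.** Let $\zeta:\mathbb R^N\to U$ be a Nash surjection, see Theorem 2.7(a). The function $\min\{1,\operatorname{dist}(\zeta(u),\mathbb R^N\setminus U)\}$ is positive, continuous and semialgebraic. By [3, Proposition 2.6.2], applied to its reciprocal, it is bounded below by $c(1+\|u\|^2)^{-\nu}$ for some $c>0$ and $\nu\in\mathbb N$. Then
$$(u,s)\mapsto\zeta(u)+\frac{c}{(1+\|u\|^2)^{\nu}}\cdot\frac{s}{\sqrt{1+\|s\|^2}}$$
maps $\mathbb R^{2N}$ onto $U$ and has an invertible derivative in $s$. $\square$

The second construction joins two lifts by a thin tube. Here and below we add dummy variables whenever domains of equal, positive dimension are needed.

**Lemma 3.3** *Let $X$ be semialgebraic, and let $\phi_1,\phi_2:\mathbb R^N\to X$ be semialgebraic open maps whose images intersect. Then the union of their images has a semialgebraic global lift.*

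**Proof.** The intersection of the images contains a nonempty semialgebraic $C^1$ submanifold $O$ that is open in $X$. On some ball $W\subseteq\phi_1^{-1}(O)$, the map $\phi_1$ is $C^1$ and has constant rank. Being open, it is a submersion into $O$ there. The same argument gives a point $w_2\in\phi_2^{-1}(\phi_1(W))$ near which $\phi_2$ is a $C^1$ submersion. Choose $w_1\in W$ with $\phi_1(w_1)=\phi_2(w_2)$.

Complete both submersions to local diffeomorphisms by affine coordinates vanishing at $w_1$ and $w_2$, respectively. This yields a semialgebraic local $C^1$ diffeomorphism $\theta$ with $\theta(w_1)=w_2$ and $\phi_2\circ\theta=\phi_1$ near $w_1$.

Let $A$ be the affine approximation of $\theta$ at $w_1$. Let $\chi_\delta(w)$ be the continuous function of $\|w-w_1\|$ that equals $1$ on $[0,\delta]$, equals $0$ on $[2\delta,\infty)$ and is affine in between. The Lipschitz constant of $\chi_\delta(\theta-A)$ tends to zero with $\delta$. By the contraction principle, $\hat\theta:=A+\chi_\delta(\theta-A)$ is a semialgebraic homeomorphism of $\mathbb R^N$ for small $\delta$. Replacing $\phi_2$ by $\phi_2\circ\hat\theta$, we may assume that $\phi_1=\phi_2$ on an open ball $B$.

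The set
$$U:=\{(w,t)\in\mathbb R^N\times\mathbb R\mid w\in B\ \text{ or }\ |t|>1\}$$
is open, connected and semialgebraic. On $U$, define $\phi(w,t):=\phi_1(w)$ for $t\le0$ and $\phi(w,t):=\phi_2(w)$ for $t\ge0$. Near each point, $\phi$ agrees with one of these two maps, so it is open. Its image is the required union. Now compose with the map from Lemma 3.2. $\square$

The third construction is the key step. At every preimage of the vertex of a cone, a lift must reach all directions of the cone. We achieve this by folding a sphere onto a large ball of parameters. Folding destroys openness, and further variables, which move the ball, restore it.

**Lemma 3.4** *Let $C\subseteq\mathbb R^n$ be a closed cone. Let $\psi:\mathbb R^N\to C\setminus\{0\}$ be a continuous map such that $(\tau,w)\mapsto\tau\psi(w)$ is an open surjection from $(0,\infty)\times\mathbb R^N$ onto $C\setminus\{0\}$. Then $C$ has a global lift, which is semialgebraic if $\psi$ is semialgebraic and polynomial if $\psi$ is polynomial.*

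**Proof.** The unit vectors in $C$ form a compact set. By openness there is therefore an $R>0$ with
$$\{\tau\psi(w)\mid\tau>0,\ w\in\bar B_R\}=C\setminus\{0\}.$$
For $u=(u_0,\bar u)\in\mathbb R\times\mathbb R^N$ with $u\neq0$, and for $s\in\mathbb R^N$ and $a,b\in\mathbb R$, put
$$\gamma(u):=\frac{2u_0\bar u}{\|u\|^2},\qquad \rho(s,a,b):=R+1+\|s\|^2+a^2+(1-ab)^2.$$
The map $\gamma$ is constant on rays and maps every sphere about the origin onto $\bar B_1$. For an integer $\kappa\ge1$ define

$$\phi(u,s,a,b):=\|u\|^{2\kappa}\,\psi\big(s+\rho(s,a,b)\gamma(u)\big),\qquad\phi(0,s,a,b):=0.\tag{5}$$

This is a continuous map into $C$. It is semialgebraic if $\psi$ is. It is polynomial if $\psi$ is a polynomial of degree at most $\kappa$.

*Openness at $u=0$.* Fix $(s,a,b)$. Since $\rho\ge R+\|s\|$, the ball $s+\rho\bar B_1$ contains $\bar B_R$. Hence the values of $\phi$ for $\|u\|<\delta$ include all $\tau\psi(w)$ with $0\le\tau<\delta^{2\kappa}$ and $w\in\bar B_R$. In particular, they include every point of $C$ of norm less than $\delta^{2\kappa}\min_{\bar B_R}\|\psi\|$. Letting $\delta\to\infty$ also shows that $\phi$ is surjective.

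*Openness at $u\ne0$.* The only critical point of $a^2+(1-ab)^2$ is the origin, which is a nondegenerate saddle. This function thus has no local extremum and is open. Consequently $(s,a,b)\mapsto(s,\rho)$ is open, and so is $(s,a,b)\mapsto w:=s+\rho\gamma(u)$ for fixed $u$. Moving $u$ along its ray changes $\tau=\|u\|^{2\kappa}$ and leaves $w$ unchanged. Every neighbourhood of the given point therefore produces a neighbourhood of $(\tau,w)$, and the assumption on $\psi$ completes the proof. $\square$

We can now prove the main result.

**Theorem 3.5** *Let $X\subseteq\mathbb R^n$ be nonempty, connected, locally closed and semialgebraic, and let $k\ge1$ be an integer. The following statements are equivalent.*

*(a) $X$ has a faithful regular reformulation that is definable in some o-minimal structure.*

*(b) Every triangulation of $X$ satisfies the link condition.*

*(c) Some triangulation of $X$ satisfies the link condition.*

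*(d) $X$ has a semialgebraic global lift of class $C^k$.*

**Proof.** Lemmas 2.3 and 3.1 give (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is trivial, and (d)$\Rightarrow$(a) follows from Lemma 2.2 with $Y=\mathbb R^N$. It remains to prove (c)$\Rightarrow$(d).

We first construct a continuous semialgebraic global lift, by induction on $\dim X$. If $\dim X=0$, then $X$ is a point. In general, let $\sigma$ be a simplex of $X$. We claim that $\operatorname{cone}(L_\sigma)$ has a semialgebraic global lift.

If $L_\sigma$ is empty or has two points, the cone is a point or is semialgebraically homeomorphic to $\mathbb R$. Otherwise $L_\sigma$ is a nonempty compact connected polyhedron of dimension less than $\dim X$. It satisfies the link condition, because the link of $\tau$ in $L_\sigma$ is $L_{\sigma*\tau}$. By induction it has a semialgebraic global lift $\psi$. The map $(t,y)\mapsto ty$ is a homeomorphism from $(0,\infty)\times L_\sigma$ onto the punctured cone, so Lemma 3.4 applies and proves the claim.

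By (3), every open star has a semialgebraic global lift. The finitely many open stars cover the connected set $X$, so they can be ordered in such a way that each one after the first meets the union of its predecessors. Repeated use of Lemma 3.3 gives a semialgebraic global lift $\phi$ of $X$.

It remains to make $\phi$ smooth. Identify its domain semialgebraically with $B_1\subseteq\mathbb R^N$ and put
$$\beta(u):=\frac{1-\|u\|^2}{1+\|\phi(u)\|^2}.$$
The map $F:=(\beta\phi,\beta)$ extends continuously by zero to $\bar B_1$. Let $\eta:|T|\to\bar B_1$ be the homeomorphism that Theorem 2.7(b) provides for $F$. The set $U:=\eta^{-1}(B_1)$ is connected and semialgebraic, and it is open in $\mathbb R^N$ by invariance of domain. On $U$, the open surjection $\phi\circ\eta$ is the quotient of a $C^k$ map by the positive $C^k$ function $\beta\circ\eta$. Composing it with the map from Lemma 3.2 proves (d). $\square$

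We may therefore speak of the link condition for a locally closed semialgebraic set, without naming a triangulation; for disconnected sets the theorem applies to each component. The condition involves neither an objective nor a description of $X$ by constraints. It is exactly what remains of MFCQ when all faithful semialgebraic reformulations are allowed. Theorem 3.5 also shows that MPECs satisfying MPEC-MFCQ can faithfully model no more connected semialgebraic sets than unconstrained problems can, as long as the data are semialgebraic.

## 4 Existence of Polynomial Lifts

The lifts from Theorem 3.5 are defined piecewise. In this section we look for polynomial ones. We begin with finite unions of convex polyhedra, which are the sets underlying disjunctive programs.

Call a cone $C\subseteq\mathbb R^d$ *solid* if it is a nonempty finite union of convex polyhedral cones and $\mathcal T_C(x)$ has nonempty connected interior for every $x\in C$, including $x=0$. In the next proof, interpolation and approximation take the place of Lemma 3.3. A device of this kind is used for surjections in [7]. The additional variable $\varepsilon$ is needed for the induction.

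**Lemma 4.1** *For every solid cone $C\subseteq\mathbb R^d$ there is a polynomial map $\phi:\mathbb R^N\times\mathbb R\to\mathbb R^d$ with $\phi(0,0)=0$ such that, near the origin,*

*(i) $\phi(\cdot,0)$ is an open map into $C$, and*

*(ii) $\phi(w,\varepsilon)\in\operatorname{int}C$ whenever $\varepsilon\ne0$.*

**Proof.** We use induction on $d$. If $C=\mathbb R^d$, which includes the case $d=0$, take $\phi(w,\varepsilon)=w$. Otherwise $0\notin\operatorname{int}C$.

Near a unit vector $x\in C$, the cone coincides with $\mathbb Rx\oplus C'$, where $C':=\mathcal T_C(x)\cap x^\perp$ is solid in $x^\perp$. Let $\phi'$ be the map belonging to $C'$. Then $((\mu,w),\varepsilon)\mapsto(1+\mu)x+\phi'(w,\varepsilon)$ satisfies (i) and (ii) and sends the origin to $x$. After rescaling the variables and using compactness, we obtain polynomial maps $\phi_1,\dots,\phi_J$ with two properties:

* they have nonzero values and satisfy (i) and (ii) on a neighbourhood of $\bar B_4\times[-1,1]$;
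* the sets $\phi_j(B_1,0)$ together contain all unit vectors of $C$.

Choose distinct $t_1,\dots,t_J\in(-1,1)$. For $z=(t,\varepsilon)\in\Delta:=[-4,4]\times[-1,1]$ put
$$q_j(z):=(t-t_j)^2+\varepsilon^2,\qquad Q:=q_1\cdots q_J.$$
Take $\delta\in(0,1)$ so small that the discs $\{q_j\le2\delta\}$ are disjoint, and fix $c_0\in\operatorname{int}C$. Since $\operatorname{int}C$ is connected, each map $\phi_j(\cdot,\delta):\bar B_4\to\operatorname{int}C$ is homotopic in $\operatorname{int}C$ to the constant $c_0$.

Define a continuous map $F:\Delta\times\bar B_4\to C$ as follows. Where $q_j\le\delta$, let $F(z,w):=\phi_j(w,q_j(z))$. Where $\delta\le q_j\le2\delta$, run through the homotopy with $q_j$ as parameter. Elsewhere let $F:=c_0$. Then $F\in\operatorname{int}C$ wherever $Q\ne0$. The Łojasiewicz inequality [3, Corollary 2.6.7] on the sets $\{q_j\le\delta\}\times\bar B_4$, together with compactness elsewhere, gives $c>0$ and an integer $\nu\ge1$ with

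$$\operatorname{dist}\big(F(z,w),\mathbb R^d\setminus\operatorname{int}C\big)\ge c\,Q(z)^\nu\quad\text{on }\Delta\times\bar B_4.\tag{6}$$

By Hermite interpolation there are polynomials $\alpha_j$ with $\alpha_j(t)=\delta_{ij}+O(|t-t_i|^{2\nu+1})$ near every $t_i$, where $\delta_{ij}$ is the Kronecker symbol. Put $P_0:=\sum_j\alpha_j(t)\phi_j(w,q_j(z))$. Then $(F-P_0)/Q^\nu$ extends continuously by zero to all of $\Delta\times\bar B_4$. Let $P_1$ be a polynomial map that approximates it uniformly within $c/3$. For $y=(t,w,v)$ with $v\in\mathbb R^d$ define
$$\psi(y,\varepsilon):=P_0+Q^\nu\Big(P_1+\frac{c}{12}v\Big).$$

For $\|y\|\le4$ and $|\varepsilon|\le1$ we have $\|\psi-F\|\le\frac23cQ^\nu$. By (6), $\psi\in\operatorname{int}C$ unless $z=(t_j,0)$ for some $j$, in which case $\psi=\phi_j(w,0)$. In particular, $\psi$ has values in $C\setminus\{0\}$. The map $\psi(\cdot,0):B_4\to C$ is open: at $t=t_j$ vary $w$, and elsewhere vary $v$. Moreover, $\psi(\bar B_2,0)$ contains all unit vectors of $C$.

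Finally, for $\kappa\ge\max\{1,\deg\psi\}$, $\|s\|<1$ and $|\varepsilon|<1$, consider the polynomial map
$$\phi\big((u,s),\varepsilon\big):=(\|u\|^2+\varepsilon^2)^\kappa\,\psi\Big(s+\frac{6u_0\bar u}{\|u\|^2+\varepsilon^2},\ \varepsilon\Big).$$
It vanishes at the origin and satisfies (ii). For $\varepsilon=0$ it has the form (5) with the constant $\rho=3$, and $\bar B_2\subseteq s+\bar B_3\subseteq B_4$. The two openness arguments from Lemma 3.4 therefore give (i). $\square$

**Theorem 4.2** *Let $X\subseteq\mathbb R^n$ be a nonempty connected union of finitely many closed convex polyhedra. The following statements are equivalent.*

*(a) $X$ has a real analytic local lift at every point.*

*(b) $X$ satisfies the link condition and $\dim X=\dim\operatorname{aff}X$.*

*(c) $X$ has a polynomial local lift at every point.*

**Proof.** (a)$\Rightarrow$(b). An analytic lift becomes definable when restricted to a small ball, so Lemma 3.1 gives the link condition. By Lemma 2.5, $X$ has the same local dimension $d$ everywhere.

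Let $\phi$ be an analytic local lift defined on a ball. Its image is open in $X$, so it has a nonempty open subset contained in a $d$-dimensional affine space. By the identity theorem, the whole image lies in that space. Thus every point of $X$ has a neighbourhood contained in a $d$-dimensional affine space. This space is uniquely determined and locally constant. Since $X$ is connected, it equals $\operatorname{aff}X$.

(b)$\Rightarrow$(c). Identify $\operatorname{aff}X$ with $\mathbb R^d$ and let $x\in X$. Triangulate the intersection of $X$ with a small cube about $x$ linearly, with $x$ as a vertex. By Theorem 3.5 and Lemma 3.1, this triangulation of the open star of $x$ satisfies the link condition.

By Lemma 2.5, the maximal simplices at $x$ have dimension $d$ and are joined through common facets containing $x$. The relative interior of such a facet lies in $\operatorname{int}X$. Hence $\mathcal T_X(x)$ has nonempty connected interior. The tangent cones of $\mathcal T_X(x)$ are tangent cones of $X$ at nearby points, so $\mathcal T_X(x)$ is solid. As $X$ coincides with $x+\mathcal T_X(x)$ near $x$, Lemma 4.1 gives (c).

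The implication (c)$\Rightarrow$(a) is trivial. $\square$

For rank constraints, a group action takes the place of the gluing, and the result is global.

**Theorem 4.3** *For $0\le r<\min(m_1,m_2)$, the set $X$ of real $m_1\times m_2$ matrices of rank at most $r$ has a polynomial global lift.*

**Proof.** We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$. Let $\phi'$ be a polynomial global lift of the set $X'$ of $(m_1-1)\times(m_2-1)$ matrices of rank at most $r-1$. By the Schur complement formula,
$$(\tau,b,c,S)\mapsto\tau\begin{pmatrix}1&b^T\\ c&cb^T+S\end{pmatrix}$$
is a homeomorphism from $(0,\infty)\times\mathbb R^{m_2-1}\times\mathbb R^{m_1-1}\times X'$ onto the open subset $\{M\in X\mid M_{11}>0\}$ of $X$.

By Gaussian elimination, every matrix of determinant one is a product of a bounded number of shears $I+te_ie_j^T$ with $i\neq j$. Since $t=0$ is allowed, the sequence of positions $(i,j)$ can be fixed in advance. Hence there are polynomial surjections $A_1$ and $A_2$ from Euclidean spaces onto $SL_{m_1}(\mathbb R)$ and $SL_{m_2}(\mathbb R)$. Put
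$$\psi(\alpha_1,\alpha_2,b,c,w):=A_1(\alpha_1)\begin{pmatrix}1&b^T\\ c&cb^T+\phi'(w)\end{pmatrix}A_2(\alpha_2)\in X\setminus\{0\}.$$

The map $\tau\psi$ is open already for fixed $\alpha_1$ and $\alpha_2$. To see that it is onto $X\setminus\{0\}$, let $M\in X$ be nonzero and choose vectors with $v_1^TMv_2>0$. As $m_1,m_2\ge2$, we can arrange that $v_1^T$ is the first row of $A_1^{-1}$ and $v_2$ is the first column of $A_2^{-1}$. Then $(A_1^{-1}MA_2^{-1})_{11}>0$, so $M$ is attained. Lemma 3.4 completes the proof. $\square$

Thus a single polynomial substitution turns the minimization of any continuous function over $X$ into an unconstrained problem without spurious local minimizers, including at matrices of rank less than $r$.

## 5 MPVCs and Lifts without Definability

We return to (1). Let $X$ be its feasible set and let $x^*\in X$. As in [10], we use the index sets $I_{+0}$, $I_{0+}$, $I_{00}$ and $I_{0-}$, whose two subscripts give the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order.

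*MPVC-LICQ* requires linear independence of the gradients of all those functions $g_i,h_j,G_i,H_i$ that vanish at $x^*$. *MPVC-MFCQ* is MFCQ at $x^*$ for the system
$$g\le0,\quad h=0,\quad H_i=0\ (i\in I_{0+}\cup I_{00}),\quad H_i\ge0\ (i\in I_{0-}),\quad G_i\le0\ (i\in I_{+0}\cup I_{00}).$$
By [10, Lemma 4.3], it implies MFCQ at $x^*$ for the branch

$$g\le0,\quad h=0,\quad H_i=0\ (i\in I_{0+}),\quad H_i\ge0,\ G_i\le0\ (i\notin I_{0+}).\tag{7}$$

**Theorem 5.1** *Let the constraint functions of (1) be definable near $x^*$, and let MPVC-MFCQ hold at $x^*$. Then $X$ has a definable local lift at $x^*$ if and only if*

$$G_i(x)\le0\quad\text{for all } i\in I_{00}\text{ and all }x\in X\text{ near }x^*.\tag{8}$$

*If (8) fails, no neighbourhood of $x^*$ in $X$ has a faithful, regular, definable reformulation. Under MPVC-LICQ, (8) holds exactly if $I_{00}=\emptyset$.*

**Proof.** If (8) holds, then $X$ is described by (7) near $x^*$, and Lemma 2.3 gives a definable local lift.

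Conversely, let a definable local lift exist. After shrinking its domain, we may apply Lemmas 3.1 and 2.5 to its image. They show that the local dimension of $X$ is constant near $x^*$.

Near $x^*$, the set $X$ lies in the manifold $S:=\{h=0,\ H_i=0\ (i\in I_{0+})\}$. By MFCQ for (7), it contains nonempty open subsets of $S$ arbitrarily close to $x^*$. So the constant is $\dim S$. Suppose that $x\in X$ is close to $x^*$ and that $G_i(x)>0$ for some $i\in I_{00}$. Then $X\subseteq S\cap\{H_i=0\}$ near $x$. By the linear independence in MPVC-MFCQ, this set has dimension $\dim S-1$, a contradiction. Hence (8) holds.

The second assertion follows from Lemma 2.3. Under MPVC-LICQ, for $i\in I_{00}$, one can make $G_i$ positive while keeping all other active functions equal to zero. This gives feasible points that violate (8). $\square$

So, under MPVC-MFCQ, a vanishing constraint that really switches off rules out every faithful reformulation as a regular nonlinear program or MPEC with semialgebraic or analytic data. This justifies the direct approach of [10].

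Definability cannot be dropped from this statement. Let $e(t):=|t|\exp(-1/|t|)$ with $e(0):=0$, and define
$$\omega(t,s):=\begin{cases}\big(e(t),\,0\big), & t\le0,\\ e(t)\big(-\cos^2(s/t),\ \sin^2(s/t)\big), & t>0.\end{cases}$$

**Theorem 5.2** *The map $\omega$ is a $C^\infty$ global lift of $D_{\rm van}$. For every MPVC, the system*

$$g(x)\le0,\qquad h(x)=0,\qquad\big(G_i(x),H_i(x)\big)=\omega(t_i,s_i)\quad(i=1,\dots,l),\tag{9}$$

*together with the projection onto $x$, is a faithful reformulation of $X$. It satisfies LICQ at a feasible point $(x,t,s)$ if and only if MPVC-LICQ holds at $x$.*

**Proof.** For $t\ne0$, each derivative of $\omega$ is bounded by $\exp(-1/|t|)$ times a polynomial in $|s|$, $|t|$ and $1/|t|$. Hence $\omega$ is $C^\infty$. Its image is $D_{\rm van}$, and openness for $t<0$ is clear.

For $t>0$ we may use $e(t)$ and $\theta=s/t$ as coordinates. The map $\theta\mapsto\sin^2\theta$ is open onto $[0,1]$. So $\omega$ is open onto the punctured quadrant, which is an open subset of $D_{\rm van}$.

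Now consider a neighbourhood $|t|<\delta$, $|s-s_0|<\delta$ of a point $(0,s_0)$. For every $t\in(0,\delta/\pi)$, the function $\sin^2(s/t)$ attains all values in $[0,1]$. Together with the points with $t\le0$, this covers a neighbourhood of the origin in $D_{\rm van}$. Thus $\omega$ is a global lift, and (9) is faithful by (2) and Lemma 2.2.

Write $\omega(t,s)=(a,b)$. The range of $\omega'(t,s)$ is $\mathbb R^2$ if $ab\ne0$, the $a$-axis if $a\ne0=b$, the $b$-axis if $a=0\ne b$, and $\{0\}$ if $a=b=0$. In a vanishing linear combination of the active gradients of (9), the two coefficients of the $i$-th pair of equations must be orthogonal to this range. This says precisely that $\nabla G_i(x)$ can occur only if $G_i(x)=0$, and $\nabla H_i(x)$ only if $H_i(x)=0$. The last assertion follows. $\square$

The same phenomenon occurs for every locally closed semialgebraic set.

**Theorem 5.3** *A finite union of closed convex polyhedra has a $C^\infty$ local lift at every point. A locally closed semialgebraic set has a $C^k$ local lift at every point, for every finite $k$.*

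**Proof.** We show by induction on the dimension that every compact polyhedron $P$, not necessarily convex, is covered by the images of finitely many open $C^\infty$ maps $\mathbb R^N\to P$. By compactness it suffices to find one such map whose image contains a given point $v$.

Make $v$ a vertex of a linear triangulation, and let $L\subseteq P$ be its link. If $L$ is empty, a constant map will do. Otherwise, by induction, there are open $C^\infty$ maps $\psi_1,\dots,\psi_J:\mathbb R^N\to L$ whose images cover $L$. Let $(\zeta_\nu)_{\nu\ge1}$ be a sequence in which each of the countably many maps $\psi_j(\cdot+q)$ with $q\in\mathbb Q^N$ occurs infinitely often.

Let $\beta_\nu:\mathbb R\to[0,1]$ be a $C^\infty$ function that is positive exactly on the open intervals removed in step $\nu$ of the construction of the Cantor set. On $(0,1)^2\times\mathbb R^N$, which is diffeomorphic to $\mathbb R^{N+2}$, define
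$$\phi(t,\tau,w):=v+\tau\sum_{\nu\ge1}c_\nu\beta_\nu(t)\big(\zeta_\nu(w)-v\big).$$
Choose $c_\nu\in(0,1)$ so small that the $\nu$-th term has $C^\nu$ norm at most $2^{-\nu}$ for $\|w\|\le\nu$. Then $\phi$ is $C^\infty$. At most one term is nonzero at any point, so $\phi$ maps into $\operatorname{st}(v)$.

If $\beta_\nu(t)>0$ for some $\nu$, varying $(\tau,w)$ shows that $\phi$ is open at $(t,\tau,w)$. Otherwise $t$ lies in the Cantor set and $\phi(t,\tau,w)=v$. Let $I$ and $W$ be open neighbourhoods of $t$ and $w$. The open sets $\psi_j(W+q)$ cover $L$, so finitely many of them do. The set $I$ contains a removed interval of every sufficiently late step. Hence each of these finitely many maps occurs as $\zeta_\nu$ for a step $\nu$ with a removed interval inside $I$. On that interval, $\beta_\nu$ takes all small positive values. Therefore $\phi(I\times\{\tau\}\times W)$ contains $\{v+\rho(y-v)\mid 0\le\rho<\delta,\ y\in L\}$ for some $\delta>0$, and this is a neighbourhood of $v$. The induction is complete.

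The first assertion follows by intersecting the set with a cube about the given point. For the second, apply Theorem 2.7(b) to a compact semialgebraic neighbourhood of the point, and compose $\eta$ with a lift of $|T|$. In both cases, restrict the resulting map to the preimage of a small open neighbourhood of the point. $\square$

The table below records which kinds of local lifts exist at all points of some standard sets. The sparsity set consists of the vectors in $\mathbb R^n$ with at most $r$ nonzero entries, where $1\le r<n$. Near a vector with $r-1$ nonzero entries, it is the product of $\mathbb R^{r-1}$ and a cone over $2(n-r+1)\ge4$ points, so it violates the link condition.

| Set | polynomial | semialgebraic $C^k$ | $C^\infty$ |
|---|---|---|---|
| $D_{\rm or}$, matrices of bounded rank | yes | yes | yes |
| $D_{\rm comp}$ | no | yes | yes |
| $D_{\rm van}$, $D_{\rm sw}$, sparsity set | no | no | yes |

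## 6 Final Remarks

For connected, locally closed semialgebraic sets, the link condition separates the degeneracies that a semialgebraic reformulation can remove without creating local minimizers from those that it cannot. Complementarity and rank constraints are of the first kind. Vanishing, switching and sparsity constraints are of the second. In this respect an MPVC is harder than an MPEC.

The lifts constructed here prove existence and are not proposed as numerical methods. They use many variables, their fibres usually have positive dimension, and they can have very degenerate saddle points. For vanishing constraints the last defect is unavoidable. If $(a,b):U\to D_{\rm van}$ is a $C^\infty$ open map, then every preimage of the origin is a limit of points with $a>0$. Near those points $b$ vanishes identically, so all derivatives of $b$ vanish at that preimage.

We have not determined the least number of variables of a faithful reformulation. We also leave open which general semialgebraic sets have polynomial lifts.
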